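# Two-level Schwarz methods for vector-valued constraints and friction laws are scalable exactly in the polyhedral case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case speed of the two-level additive Schwarz method for variational inequalities whose non-differentiable term is a nodal sum of a convex function $\phi$ of a vector unknown. We use a coercive quadratic energy, linear elements on quasi-uniform meshes in dimension $d=2,3$, subdomains and overlaps of size $H$, and $H/h$ above a fixed constant. The term acts in the domain ($\ell=0$) or on a part of the boundary ($\ell=1$). Let $\phi$ be a non-affine polyhedral function with full-dimensional domain, or the indicator or support function of a non-polyhedral closed convex set. For the worst load and initial guess, the number of iterations needed to halve the energy error has the exact order
$$\min\{\chi^2C_d(H,h)^2,\ H^{\ell-2}\}.$$
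Here $C_d(H,h)$ is the factor of the scalar theory, while $\chi$ is a Hoffman constant for polyhedral $\phi$ and is infinite otherwise. No other fixed coarse space of comparable dimension improves this order. In particular, the method is scalable for the Gibbs simplex and for polygonal friction laws, but not for isotropic Tresca friction in three dimensions. A relaxed coarse problem restores scalability for every convex $\phi$.

**Keywords:** domain decomposition methods, variational inequalities, coarse spaces, friction, Hoffman constant

**AMS subject classification:** 65N55, 65K15, 65N30, 74M10

## 1 Introduction

A two-level Schwarz method is called scalable if its convergence rate stays bounded away from one when $H\to0$ with $H/h$ and the relative overlap fixed. For scalar variational inequalities this property rests on the nonlinear interpolation operators of Tai [12] and Badea [2]. They approximate a function $e$ by a coarse function lying between $0$ and $e$ at every point. Badea [1] used them to prove scalability of the additive method for inequalities of the second kind. Badea and Krause [3] studied multiplicative methods and applied them to frictional contact. Park [8] improved the abstract additive estimate, and recently obtained matching mesh-dependent upper and lower bounds for multigrid methods, again using operators of this type [9].

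The paper [1] closes by indicating that similar results hold for vector-valued functions. Its two-level argument does extend when the constraints and the non-differentiable term act on each component separately. When they couple the components, the argument needs a coarse function parallel to $e$ at every fine node, and in general only zero is available. Yet coupled terms are common: the Gibbs simplex, a bound $|v|\le1$, or the Euclidean norm of the slip in three-dimensional friction. Globally convergent multigrid methods for such terms are given in [4] and [6]. To our knowledge, the following question has not been considered: *for which constraints and friction laws is the two-level method scalable?*

We show that, among indicator and support functions of closed convex sets, it is scalable exactly for polyhedra. Under the hypotheses listed in the abstract, Theorem 5.1 gives the worst-case iteration count up to constant factors, including its dependence on the polyhedron. For three-dimensional contact on a flat boundary with the Euclidean Tresca law, the count has order $1/H$. If the friction disc is replaced by a regular $M$-gon, it has order $\min\{M^2H/h,1/H\}$.

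The obstruction does not come from the piecewise linear coarse space. For a non-polyhedral set and small $h$, it persists for every fixed coarse space whose dimension is at most a fixed fraction, smaller than one, of the number of fine nodes carrying the term. These are worst-case statements, and the unfavorable loads depend on the mesh. They do not apply to coarse spaces that are rebuilt from the current iterate, as in [4] or [7].

Section 2 fixes the framework and recalls the abstract upper bound. Section 3 treats polyhedral functions, using the conformal order familiar from network flow theory and Hoffman's error bound [5]. Section 4 proves an abstract lower bound by means of second-order difference quotients of $\phi$. Section 5 applies both bounds to finite elements and describes the relaxed coarse problem.

## 2 General framework

Let $V$ be a finite-dimensional Hilbert space with subspaces $V_0,\dots,V_m$. Let $\mathcal N$ be a finite set of nodes, and let $v\mapsto(v(x))_{x\in\mathcal N}$ be a linear map of $V$ onto $(\mathbf R^k)^{\mathcal N}$. We put $J=F+\varphi$, where
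$$F(v)=\tfrac12a(v,v)-f(v),\qquad \varphi(v)=\sum_{x\in\mathcal N}s_x\,\phi(v(x)).$$
The weights $s_x>0$ are fixed, $f\in V'$, and $\phi:\mathbf R^k\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. The bilinear form $a$ is symmetric, and $\|v\|_a^2=a(v,v)$ satisfies
$$\alpha\|v\|^2\le\|v\|_a^2\le\beta\|v\|^2,\qquad\alpha>0 .$$
Constraints are expressed through $K=\operatorname{dom}\varphi$. The minimizer of $J$ is the unique solution of
$$u\in K:\quad\langle F'(u),v-u\rangle+\varphi(v)-\varphi(u)\ge0\quad\text{for all }v\in K .$$

We fix $0<\tau\le1/(m+1)$ and study Algorithm 3.1 of [1].

**Algorithm 2.1.** *Choose $u^0\in K$. Given $u^n$, let $w_i$ minimize $J(u^n+\cdot)$ over $V_i$ for $i=0,\dots,m$, and set $u^{n+1}=u^n+\tau\sum_iw_i$.*

By convexity,
$$J(u^{n+1})-J(u^n)\le\tau\sum_{i=0}^m\,[J(u^n+w_i)-J(u^n)].\tag{2.1}$$
We measure the speed by
$$\rho_n=\sup_{f\in V',\ u^0\in K\setminus\{u\}}\frac{J(u^n)-J(u)}{J(u^0)-J(u)},\qquad N=\min\{n:\rho_n\le\tfrac12\}.$$
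Note that $\rho_n\le\rho_1^n$. The next assumption combines Assumption 2.1 and condition (3.2) of [1], with a sum of squares in the stability bound.

**Assumption 2.1.** *There is $C_0\ge1$ such that for all $v,w\in K$ one can write $v-w=\sum_{i=0}^mv_i$, $v_i\in V_i$, with*
$$\sum_i\|v_i\|^2\le C_0^2\|v-w\|^2,\qquad\sum_i[\varphi(w+v_i)-\varphi(w)]\le\varphi(v)-\varphi(w).\tag{2.2}$$

The following estimate is known, see [1] and [8]. We include its short proof.

**Theorem 2.1.** *Under Assumption 2.1, $\rho_1\le1-\tau\alpha/(\beta C_0^2)$.*

*Proof.* Decompose $e=u-u^n$ as in (2.2), with $w=u^n$. For $0\le t\le1$,
$$\begin{aligned}\sum_i[J(u^n+tv_i)-J(u^n)]&\le t\,[\langle F'(u^n),e\rangle+\varphi(u)-\varphi(u^n)]+\tfrac12\beta t^2C_0^2\|e\|^2\\&\le t\,[J(u)-J(u^n)]+\tfrac t2(\beta tC_0^2-\alpha)\|e\|^2 .\end{aligned}$$
Take $t=\alpha/(\beta C_0^2)$ and use (2.1) and the minimality of $w_i$. □

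For a set $Z$, we write $I_Z$ for its indicator function and $\sigma_Z(v)=\sup_{p\in Z}p\cdot v$ for its support function. We distinguish two types of nodal functions.

**(P)** $\phi$ is polyhedral and not affine, and its domain has interior points.

**(C)** $\phi=I_Z$ or $\phi=\sigma_Z$, where $Z\subset\mathbf R^k$ is nonempty, closed, convex and not a polyhedron.

## 3 Conformal decompositions for polyhedral functions

Let $\phi$ be of type (P). Its domain is divided into finitely many *cells*, the maximal $k$-dimensional polyhedra on which $\phi$ is affine. Let $\mathcal A=-\mathcal A$ be the set of unit normals to the facets of the cells. For a polytope $Z$, these are the facet normals of $Z$ if $\phi=I_Z$, and its edge directions if $\phi=\sigma_Z$. We define
$$\chi=\max\{|\xi|:\ B\subset\mathcal A\text{ linearly independent},\ \xi\in\operatorname{span}B,\ |\nu\cdot\xi|\le1\text{ for all }\nu\in B\}.\tag{3.1}$$
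Thus $1\le\chi<\infty$. For type (C) we set $\chi=\infty$.

We write $y\sqsubseteq e$ if $\nu\cdot y$ lies between $0$ and $\nu\cdot e$ for every $\nu\in\mathcal A$. For fixed $e$, these vectors $y$ form a convex set containing $0$ and $e$. The first lemma shows that this relation can replace the requirement that $y$ belong to the segment $[0,e]$.

**Lemma 3.1.** *If $w,w+e\in\operatorname{dom}\phi$ and $y\sqsubseteq e$, then*
$$\phi(w+y)+\phi(w+e-y)\le\phi(w)+\phi(w+e).\tag{3.2}$$

*Proof.* Suppose first that $w$ and $w+e$ are interior points of the domain. For $s,t\in[0,1]$ we have $sy+t(e-y)\sqsubseteq e$. The facet normals of the domain belong to $\mathcal A$, so the whole parallelogram $\{w+sy+t(e-y)\}$ lies in the interior.

In the interior, the distributional Hessian of $\phi$ is a sum, over the facets $T$ of the cells, of the surface measure of $T$ times a nonnegative multiple of $\nu_T\nu_T^{\top}$. Since $(\nu\cdot y)(\nu\cdot(e-y))\ge0$ for $\nu\in\mathcal A$, the mixed derivative $\partial_y\partial_{e-y}\phi$ is a nonnegative measure. Mollify $\phi$, integrate this derivative over $(s,t)\in[0,1]^2$, and pass to the limit. This gives (3.2).

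In general, contract the four points towards an interior point. The relation $\sqsubseteq$ is preserved, and a polyhedral function is continuous on its closed domain. □

The second lemma is an instance of Hoffman's bound [5]. We prove it to identify the constant.

**Lemma 3.2.** *Let $E\subset\mathbf R^k$ be finite and $|e-\bar e|\le\eta$ for all $e\in E$. There is $y$ such that $y\sqsubseteq e$ for all $e\in E$ and $|y-\bar e|\le\chi\eta$.*

*Proof.* The admissible vectors $y$ form the polyhedron
$$\nu\cdot y\le(\nu\cdot e)_+,\qquad\nu\in\mathcal A,\ e\in E,$$
which contains $0$. The vector $\bar e$ violates each inequality by at most $\eta$. Let $y$ be the projection of $\bar e$ on this polyhedron. By Carathéodory's theorem, $\bar e-y=\sum_{\nu\in B}t_\nu\nu$ with $t_\nu\ge0$, where $B$ is a linearly independent set of normals of inequalities active at $y$. Hence $|\bar e-y|^2\le\eta\sum_\nu t_\nu$. Choose $\xi\in\operatorname{span}B$ with $\nu\cdot\xi=1$ on $B$. Then $\sum_\nu t_\nu=\xi\cdot(\bar e-y)\le\chi|\bar e-y|$. □

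## 4 Locking subspaces

Near a suitable solution, the nodal term can act as a linear constraint. We describe this by second-order difference quotients as in [11, Chapter 13], allowing the base point to move.

**Definition 4.1.** *A subspace $L\subset\mathbf R^k$ is a locking subspace of $\phi$ if, for all small $\varepsilon>0$, there are $w_\varepsilon$ and $p_\varepsilon\in\partial\phi(w_\varepsilon)$ such that the nonnegative functions*
$$\phi_\varepsilon(z)=\varepsilon^{-2}[\phi(w_\varepsilon+\varepsilon z)-\phi(w_\varepsilon)-\varepsilon p_\varepsilon\cdot z]$$
*epi-converge to $I_L$ as $\varepsilon\to0$. This means:*

*(a) if $z_\varepsilon\to z$ along a sequence and $\phi_\varepsilon(z_\varepsilon)$ is bounded, then $z\in L$;*

*(b) every $z\in L$ is a limit of points $z_\varepsilon$ with $\phi_\varepsilon(z_\varepsilon)\to0$.*

**Lemma 4.1.** *For type (P), the space $\mathbf R^k$ and the hyperplanes $\nu^\perp$, $\nu\in\mathcal A$, are locking subspaces. For type (C), there are infinitely many locking subspaces of the same dimension.*

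*Proof.* Let $\phi$ be of type (P). A fixed interior point of a cell gives $L=\mathbf R^k$. If $w$ is in the relative interior of a facet with normal $\nu$, then $\partial\phi(w)$ is a nondegenerate segment or a half-line parallel to $\nu$. Fix $p$ in its relative interior. Then $\phi_\varepsilon(z)\ge\gamma|\nu\cdot z|/\varepsilon$ for some $\gamma>0$, while $\phi_\varepsilon(z)=0$ for each $z\perp\nu$ once $\varepsilon$ is small. This gives $L=\nu^\perp$.

Now let $\phi=I_Z$, and let $E$ be the linear space parallel to the affine hull of $Z$. Within its affine hull, $Z$ is the intersection of the supporting half-spaces at those boundary points where the outer unit normal $\nu\in E$ is unique [10, Theorem 18.8]. As $Z$ is not a polyhedron, there are infinitely many such normals.

Fix one such point $w$, with normal $\nu$. The tangent cone of $Z$ at $w$ is $\{z\in E:\nu\cdot z\le0\}$. For $\gamma>0$, its relative interior contains the compact set
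$$Q_\gamma=\{z-\gamma\nu:\ z\in E\cap\nu^\perp,\ |z|\le1/\gamma\},$$
so $w+\varepsilon Q_\gamma\subset Z$ for all small $\varepsilon$. We can therefore choose $\gamma_\varepsilon\to0$, $\gamma_\varepsilon\ge\varepsilon$, with $w+\varepsilon Q_{\gamma_\varepsilon}\subset Z$. Take $w_\varepsilon=w$ and $p_\varepsilon=\varepsilon\gamma_\varepsilon^{-1/2}\nu$. Then $\phi_\varepsilon=\infty$ outside $E$, $\phi_\varepsilon(z)\ge\gamma_\varepsilon^{-1/2}|\nu\cdot z|$ everywhere, and $\phi_\varepsilon=\gamma_\varepsilon^{1/2}$ on $Q_{\gamma_\varepsilon}$. Thus $E\cap\nu^\perp$ is a locking subspace.

Finally, the conjugate of $\phi_\varepsilon$ is
$$y\mapsto\varepsilon^{-2}[\phi^*(p_\varepsilon+\varepsilon y)-\phi^*(p_\varepsilon)-\varepsilon w_\varepsilon\cdot y].$$
Conjugation preserves epi-convergence of proper closed convex functions [11, Theorem 11.34], and $I_L^*=I_{L^\perp}$. Hence the orthogonal complement of a locking subspace of $I_Z$ is a locking subspace of $\sigma_Z=I_Z^*$. □

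The next theorem permits a different locking subspace at each node. For $g\in V'$ and a subspace $U\subset V$, let $\|g\|_U=\sup\{g(v):v\in U,\ \|v\|_a\le1\}$.

**Theorem 4.1.** *Let $L_x$, $x\in\mathcal N$, be locking subspaces, and let*
$$W=\{v\in V:\ v(x)\in L_x\text{ for all }x\in\mathcal N\}.$$
*Suppose that $g\in V'$ vanishes on $V_0\cap W$ but not on $W$, and put $\lambda=\sum_{i=1}^m\|g\|_{V_i}^2/\|g\|_W^2$. Then*
$$\rho_n^{1/2}\ge1-\sqrt{\tau n\lambda}\quad\text{for all }n .\tag{4.1}$$
*In particular, $N\ge1/(12\tau\lambda)$.*

*Proof.* Normalize $\|g\|_W=1$, and take $e\in W$ with $\|e\|_a=g(e)=1$. Let $w_{\varepsilon,x}$, $p_{\varepsilon,x}$ and $\phi_{\varepsilon,x}$ correspond to $L_x$. Choose $u_\varepsilon\in V$ with nodal values $w_{\varepsilon,x}$, and take the load
$$f_\varepsilon(v)=a(u_\varepsilon,v)+\sum_xs_x\,p_{\varepsilon,x}\cdot v(x).$$
For this load,
$$J_\varepsilon(z):=\varepsilon^{-2}[J(u_\varepsilon+\varepsilon z)-J(u_\varepsilon)]=\tfrac12\|z\|_a^2+\sum_xs_x\phi_{\varepsilon,x}(z(x)).$$
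So $u_\varepsilon$ is the solution, and in the variable $z$ the iteration is Algorithm 2.1 for $J_\varepsilon$. By (b), we can start it at points $z^0_\varepsilon\to e$ with $J_\varepsilon(z_\varepsilon^0)\to\frac12$.

Denote the iterates by $z_\varepsilon^j$ and the corrections by $y_{\varepsilon,i}^j$. Strong convexity and the minimality of the corrections give
$$J_\varepsilon(z^j_\varepsilon)-J_\varepsilon(z_\varepsilon^j+y^j_{\varepsilon,i})\ge\tfrac12\|y^j_{\varepsilon,i}\|_a^2 .$$
With (2.1), this implies
$$\tau\sum_{j<n}\sum_{i=0}^m\|y^j_{\varepsilon,i}\|_a^2\le2J_\varepsilon(z^0_\varepsilon).$$

At all the points $z_\varepsilon^j$ and $z_\varepsilon^j+y_{\varepsilon,i}^j$, the value of $J_\varepsilon$ is at most $J_\varepsilon(z_\varepsilon^0)$. These points are therefore bounded. Along a sequence $\varepsilon\to0$ they converge, for $j\le n$, and by (a) their limits $z^j$ and $z^j+y_i^j$ lie in $W$. Consequently $y_0^j\in V_0\cap W$, and $g(y_0^j)=0$. By the Cauchy–Schwarz inequality,
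$$1-g(z^n)=-\tau\sum_{j<n}\sum_{i=1}^mg(y_i^j)\le\tau\sqrt{n\lambda}\,\Big(\sum_{j,i}\|y_i^j\|_a^2\Big)^{1/2}\le\sqrt{\tau n\lambda}.$$
Since $z^n\in W$, we have $g(z^n)\le\|z^n\|_a$. Also, along the same sequence,
$$\rho_n\ge\limsup J_\varepsilon(z_\varepsilon^n)/J_\varepsilon(z_\varepsilon^0)\ge\|z^n\|_a^2 .$$
This proves (4.1). The last assertion follows from $(1-2^{-1/2})^2>1/12$. □

**Remark 4.1.** The proof also applies, with $\tau=1$, to $n$ multiplicative sweeps over $V_1,\dots,V_m$. Arbitrary steps in $V_0$ that do not increase $J$ may be inserted between the corrections. Indeed, consecutive steps of this kind can be merged, and in the limit they belong to $V_0\cap W$.

## 5 Convergence rates for the two-level methods

Let $\Omega\subset\mathbf R^d$, $d=2,3$, be a bounded polyhedral Lipschitz domain with a fixed initial triangulation. The Dirichlet boundary $\Gamma_D$ is a nonempty union of closed boundary faces of this triangulation. The non-differentiable term acts on a set $S$ of codimension $\ell$. Either $S=\overline\Omega$ and $\ell=0$, or $\ell=1$ and $S$ is a nonempty union of closed boundary faces not contained in $\Gamma_D$.

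Let $\mathcal T_H$ refine the initial triangulation and let $\mathcal T_h$ refine $\mathcal T_H$. Both are shape regular and quasi-uniform, with mesh sizes $h\le H\le1$. Let $X_H\subset X_h$ be the spaces of continuous piecewise linear functions vanishing on $\Gamma_D$, and let $L_h$ denote nodal interpolation. We take $V=X_h^k$ with the $H^1$ norm, and write $\|\cdot\|_0$ and $|\cdot|_1$ for the $L^2$ norm and the $H^1$ seminorm. The set $\mathcal N$ consists of the fine nodes in $S\setminus\Gamma_D$.

As in [1], the subdomains $\Omega_1,\dots,\Omega_m$ are unions of fine elements, with connected components of diameter at most $CH$. For $1\le i\le m$, $V_i$ consists of the functions of $V$ that vanish in $\Omega\setminus\Omega_i$. The overlap is of order $H$: there is a continuous piecewise linear partition of unity $\theta_i\ge0$, with $\theta_i=0$ in $\Omega\setminus\Omega_i$ and $|\nabla\theta_i|\le C/H$.

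Constants $c,C>0$, including those implicit in $\simeq$, may depend on $\Omega$, $\Gamma_D$, $S$, $k$, $m$, $\tau$, $\beta/\alpha$ and the regularity of the meshes and of the decomposition. They do not depend on $h$, $H$, $\phi$ or the weights. Put
$$C_2(H,h)^2=1+\ln\frac Hh,\qquad C_3(H,h)^2=\frac Hh,\qquad\Theta=\min\{\chi^2C_d(H,h)^2,\ H^{\ell-2}\}.$$

**Theorem 5.1.** *Let $\phi$ be of type (P) or (C), let $V_0=X_H^k$, and let $H/h$ exceed a sufficiently large constant. Then Algorithm 2.1 satisfies*
$$N\simeq\Theta,\qquad1-\rho_1\simeq1/\Theta .$$

The upper and lower bounds are proved in the next two subsections.

### 5.1 The piecewise linear coarse space

**Proposition 5.1.** *Let $V_0=X_H^k$. Assumption 2.1 holds with $C_0^2\le CH^{\ell-2}$ for every $\phi$, and with $C_0^2\le C\chi^2C_d(H,h)^2$ for $\phi$ of type (P).*

*Proof.* Let $v,w\in K$ and $e=v-w$. For a coarse node $P\notin\Gamma_D$, let $\lambda_P$ be its basis function, $\omega_P$ the support of $\lambda_P$, and $\bar e_P$ the mean of $e$ over $\omega_P$. Put
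$$\Pi e=\sum_P\bar e_P\lambda_P,\qquad\|z\|_H^2=H^{-2}\|z\|_0^2+|z|_1^2 .$$
We use the standard interpolation and inverse estimates
$$\|e-\Pi e\|_H\le C\|e\|,\qquad\Big\|\sum_Pz_P\lambda_P\Big\|_H^2\le CH^{d-2}\sum_P|z_P|^2,\qquad\|L_h(\theta_iz)\|\le C\|z\|_H,\tag{5.1}$$
where $z\in V$, and the discrete Sobolev inequality
$$\max_{\omega_P}|e-\bar e_P|^2\le CH^{2-d}C_d(H,h)^2\,|e|_{1,\omega_P}^2;\tag{5.2}$$
see [13, Chapters 3 and 4]. We choose $v_0=\sum_Py_P\lambda_P$ in one of two ways.

For type (P), let $y_P$ be given by Lemma 3.2, with $E=\{e(x):x\in\mathcal N\cap\omega_P\}$ and $\bar e=\bar e_P$. At a node $x\in\mathcal N$, the value $v_0(x)$ is a convex combination of $0$ and of vectors $y_P\sqsubseteq e(x)$. Hence $v_0(x)\sqsubseteq e(x)$. By (5.2),
$$H^{d-2}\sum_P|y_P-\bar e_P|^2\le C\chi^2C_d(H,h)^2\|e\|^2 .$$

For general $\phi$, let $y_P=0$ if $P\in S$, and $y_P=\bar e_P$ otherwise. Then $v_0=0$ on $S$. If $S_H$ is the union of the patches $\omega_P$ with $P\in S$, then
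$$H^{d-2}\sum_P|y_P-\bar e_P|^2\le CH^{-2}\|e\|_{L^2(S_H)}^2\le CH^{\ell-2}\|e\|^2 .$$
For $\ell=1$, the last step is the trace estimate for a boundary strip of width $CH$.

In both cases set $v_i=L_h(\theta_i(e-v_0))$ for $1\le i\le m$. Then $e=\sum_{i=0}^mv_i$, and (5.1) gives the first inequality of (2.2) with the stated constant. At each $x\in\mathcal N$, omitting the argument $x$, convexity gives
$$\sum_{i=1}^m[\phi(w+v_i)-\phi(w)]\le\phi(w+e-v_0)-\phi(w).$$
Add $\phi(w+v_0)-\phi(w)$ to both sides. The right side is then at most $\phi(v)-\phi(w)$, by Lemma 3.1 for the first choice and trivially for the second. Multiplying by $s_x$ and summing completes the proof. □

**Remark 5.1.** The first construction needs only a finite set $\mathcal A=-\mathcal A$ of unit vectors for which (3.2) holds. This includes polyhedral functions with lower-dimensional domain: take the normals within the affine hull and add an orthonormal basis of its orthogonal complement. We may also add to $\phi$ convex functions of the variables $\nu\cdot v$, $\nu\in\mathcal A$. The method is therefore scalable for the Gibbs simplex, with or without a logarithmic potential. The decomposition does not involve the weights, so condition (4.3) of [1] for quasi-variational inequalities also holds when the weights depend on the unknown.

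### 5.2 Arbitrary coarse spaces

Now let $V_0$ be any subspace of $V$. Let $D$ be the dimension of the space of its restrictions to $\mathcal N$, so that $D\le\dim V_0$.

**Proposition 5.2.**

*(i) Let $\phi$ be of type (P) and $\kappa\ge1$. If $D\le\kappa H^{\ell-d}$ and $H/h\ge C_\kappa$, then $N\ge c_\kappa\Theta$.*

*(ii) Let $\phi$ be of type (C) and $0<\eta<1$. If $D\le(1-\eta)\#\mathcal N$ and $h\le h_\eta$, then $N\ge c_\eta H^{\ell-2}$.*

*Proof.* Constants in this proof may also depend on $\kappa$ or $\eta$. In case (i) we set $\eta=1/2$.

*Step 1: choice of subspaces.* We choose locking subspaces $L_*,L_1,\dots,L_q$, a unit vector $\xi\in L_*$ and $\sigma>0$ such that
$$\xi\perp L_1\cap\dots\cap L_q,\qquad\operatorname{dist}(\xi,L_j)\le\sigma\quad(1\le j\le q).\tag{5.3}$$

In case (i), take $B$ and a vector attaining the maximum in (3.1), and normalize this vector to obtain $\xi$. By Lemma 4.1 we can use $L_*=\mathbf R^k$, the hyperplanes $\nu^\perp$ with $\nu\in B$, and $\sigma=1/\chi$.

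In case (ii), $\sigma$ can be arbitrarily small. By Lemma 4.1 and compactness of the Grassmannian, there are distinct locking subspaces $L_1,L_2$ of equal dimension whose orthogonal projections differ by at most $\sigma$ in norm. Take $L_*=L_1$ and a unit vector $\xi\in L_1$ orthogonal to $L_1\cap L_2$.

*Step 2: locking the coarse space.* Let $\mathcal N_\gamma$ be the set of nodes of $\mathcal N$ at distance at least $\gamma$ from $\Gamma_D$. The set $S\cap\Gamma_D$ is negligible in $S$. By quasi-uniformity we can thus fix $\gamma>0$ such that, for small $h$,
$$\#\mathcal N_\gamma\ge(1-\eta/2)\#\mathcal N,\qquad\#\mathcal N\simeq h^{\ell-d}.$$
In case (i), let $R=c_1H$, where $c_1\le\min\{\gamma,1\}$ will be chosen below. We take $C_\kappa$ so large that $h$ is small and $R\ge8h$. In case (ii), let $R$ be the smallest distance between two fine nodes.

Start with $U=V_0$ and an empty set $\mathcal M$ of marked nodes. Suppose that there are a node $x\in\mathcal N_\gamma$ with $\operatorname{dist}(x,\mathcal M)\ge R$, an index $j$ and a function $v\in U$ such that $v(x)\notin L_j$. Then mark $x$, put $L_x=L_j$, and replace $U$ by $\{v\in U:v(x)\in L_j\}$. Repeat this as long as possible. Each step lowers the dimension of the restriction of $U$ to $\mathcal N$, so at the end $\#\mathcal M\le D$.

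Put $L_x=L_*$ at the unmarked nodes, and define $W$ as in Theorem 4.1. Then $V_0\cap W\subset U$. Let
$$\mathcal G=\{x\in\mathcal N_\gamma:\operatorname{dist}(x,\mathcal M)\ge R\},\qquad g(v)=h^{d-\ell}\sum_{x\in\mathcal G}\xi\cdot v(x).$$
Since the procedure has stopped, $v(x)\in\bigcap_jL_j$ for all $v\in U$ and $x\in\mathcal G$. By (5.3), $g$ vanishes on $V_0\cap W$.

In case (i), the number of nodes of $\mathcal N$ within distance $R$ of $\mathcal M$ is at most
$$CD(R/h)^{d-\ell}\le C\kappa c_1^{d-\ell}h^{\ell-d}.$$
We fix $c_1$ so that this is at most $\#\mathcal N/4$. In case (ii), $\mathcal G=\mathcal N_\gamma\setminus\mathcal M$ has at least $(\eta/2)\#\mathcal N$ elements. In both cases,
$$h^{d-\ell}\#\mathcal G\ge c .\tag{5.4}$$

*Step 3: the local spaces.* For $v\in V_i$, $i\ge1$, the Friedrichs inequality on the components of $\Omega_i$ gives $\|v\|_0\le CH\|v\|$. We also have the trace inequality $\|v\|_{L^2(\partial\Omega)}^2\le C\|v\|_0\|v\|$. Therefore
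$$|g(v)|^2\le C\|v\|_{L^2(S)}^2\le CH^{2-\ell}\|v\|^2,\qquad\text{and so}\qquad\sum_{i=1}^m\|g\|_{V_i}^2\le CH^{2-\ell}/\alpha.\tag{5.5}$$

*Step 4: a test function.* Let $\psi=L_h\min\{1,\operatorname{dist}(\cdot,\Gamma_D)/\gamma\}$. Then $\|\psi\|\le C$ and $\psi=1$ on $\mathcal N_\gamma$. For $x\in\mathcal M$, let $\xi_x$ be the orthogonal projection of $\xi$ on $L_x$, and define $\zeta_x\in X_h$ as follows. In case (ii), and in case (i) for $d=3$, it is the nodal basis function of $x$. In case (i) for $d=2$, it is the interpolant of
$$\min\Big\{1,\ \frac{\ln_+\big(R/(4|\cdot-x|)\big)}{\ln(R/(4h))}\Big\}.$$
In all cases $\zeta_x(x)=1$, and $\zeta_x$ vanishes on $\mathcal G$ and at the other marked nodes. Hence
$$\tilde e=\psi\,\xi+\sum_{x\in\mathcal M}\zeta_x(\xi_x-\xi)$$
belongs to $W$, and $g(\tilde e)\ge c$ by (5.4).

In case (i), the supports of the $\zeta_x$ are disjoint. Moreover, $\|\zeta_x\|^2\le Ch$ for $d=3$ and $\|\zeta_x\|^2\le C/\ln(R/(4h))$ for $d=2$. Both bounds are at most $CH^{d-2}C_d(H,h)^{-2}$. Since $\#\mathcal M\le\kappa H^{\ell-d}$ and $|\xi_x-\xi|\le1/\chi$,
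$$\|\tilde e\|^2\le C\big(1+H^{\ell-2}\chi^{-2}C_d(H,h)^{-2}\big)\le CH^{\ell-2}/\Theta .$$
In case (ii), we choose $\sigma$ in Step 1 smaller than the reciprocal of the sum of the norms of all fine nodal basis functions. Then $\|\tilde e\|^2\le C$, which is the same bound because $\Theta=H^{\ell-2}$.

It follows that $\|g\|_W^2\ge c\,\Theta H^{2-\ell}/\beta$. With (5.5) we obtain $\lambda\le C/\Theta$, and Theorem 4.1 gives $N\ge c\,\Theta$. □

*Proof of Theorem 5.1.* Theorem 2.1 and Proposition 5.1 give $1-\rho_1\ge c/\Theta$. Since $\Theta\ge1$, it follows that $N\le C\Theta$.

For $V_0=X_H^k$ we have $D\le CH^{\ell-d}$. If $H/h$ is large, then also $D\le\#\mathcal N/2$ and $h$ is small. Proposition 5.2 therefore gives $N\ge c\,\Theta$ for both types. Finally, $\rho_1^{N-1}\ge\rho_{N-1}>1/2$ implies $1-\rho_1\le2/N\le C/\Theta$. □

**Remark 5.2.** The constraint $|v(x)|\le1$ in $\overline\Omega$, with $k\ge2$, has Property 5.1 of [1]. Nevertheless $N\simeq H^{-2}$, which is the order obtained without any coarse space. Thus the two-level result of [1] does not extend to all vector-valued problems with that property.

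**Remark 5.3.** Consider three-dimensional linear elasticity with contact and Tresca friction on a flat boundary part $S$ with outer normal $(0,0,1)$. The friction bound is contained in the weights, and
$$\phi(v)=\sqrt{v_1^2+v_2^2}+I_{(-\infty,0]}(v_3).$$
This is the support function of a half-cylinder, so $N\simeq1/H$.

The loads responsible for this need not be large. In Lemma 4.1, use two nearby points of the lateral surface close to $p=(1,0,1)$. Then we can take $u_\varepsilon\to0$, and $f_\varepsilon$ is as close as we wish to $v\mapsto\sum_xs_x\,p\cdot v(x)$. This describes a body pressed against the foundation at the onset of uniform slip.

If the disc is replaced by a regular $M$-gon, the smallest angle between non-parallel edges is $\pi/M$ or $2\pi/M$. Hence $\chi\simeq M$ and $N\simeq\min\{M^2H/h,\,1/H\}$.

**Remark 5.4.** Proposition 5.2(ii) uses the local spaces only through (5.5). It therefore applies with $H=h$ when $V_1,\dots,V_m$ are the color classes of nodal block relaxation. For the Euclidean Tresca law under uniform refinement, all coarse levels of a standard multigrid method lie in $V_0=X_{2h}^3$, and $D/\#\mathcal N\to3/4$. By Remark 4.1, in the worst case at least $c/h$ sweeps on the finest level are needed to halve the energy error. This holds however many energy-decreasing corrections are made in $V_0$.

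### 5.3 A relaxed coarse problem

The lower bound relies on the coarse correction belonging to a fixed small subspace. We can remove this requirement while keeping the dimension of the coarse problem.

Let $V_0=X_H^k$ and $|z|_h^2=C_Ih^{d-2}\sum_x|z(x)|^2$, where the sum is over all fine nodes. The constant $C_I$ is chosen, by the inverse inequality, so that $\|z\|\le|z|_h$ on $V$. In Algorithm 2.1, replace $w_0$ by the first component of the minimizer over $(y,z)\in V\times V_0$ of
$$G(y,z)=\langle F'(u^n),y\rangle+\beta\|z\|^2+\beta|y-z|_h^2+\varphi(u^n+y)-\varphi(u^n).$$
For fixed $z$, the minimization in $y$ decouples into one proximal problem for $\phi$ at each node of $\mathcal N$, and is explicit at the other nodes. What remains is a differentiable, strongly convex problem on $V_0$. This is a forward–backward step in a two-level metric, in the spirit of [8].

**Proposition 5.3.** *For every proper, convex and lower semicontinuous $\phi$, the modified algorithm satisfies $\rho_1\le1-c\,(h/H)^2$.*

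*Proof.* Since $\frac12\|y\|^2\le\|z\|^2+|y-z|_h^2$, we have $J(u^n+y)-J(u^n)\le G(y,z)$. Let $e=u-u^n$. By (5.1), $\|\Pi e\|\le C\|e\|$ and
$$|e-\Pi e|_h\le Ch^{-1}\|e-\Pi e\|_0\le C(H/h)\|e\|.$$
Hence, for $0\le t\le1$,
$$G(te,t\Pi e)\le t\,[J(u)-J(u^n)]-\tfrac12t\alpha\|e\|^2+C\beta t^2(H/h)^2\|e\|^2 .$$
For $t=c(h/H)^2$ with $c$ small, the last two terms have a nonpositive sum. Inequality (2.1) remains valid, and its terms with $i\ge1$ are nonpositive. The estimate follows. □

**Remark 5.5.** The upper bounds use only the quadratic lower and upper bounds on the Taylor remainder of $F$. They therefore hold for every $\alpha$-strongly convex $F$ with $\beta$-Lipschitz derivative. For convex functions $\phi$ outside types (P) and (C), Remark 5.1 gives a sufficient condition for scalability of the unmodified method and Theorem 4.1 gives an obstruction. We do not claim a complete classification of such functions.

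## References

[1] L. Badea, *One- and two-level additive methods for variational and quasi-variational inequalities of the second kind*, preprint, Institute of Mathematics of the Romanian Academy.

[2] L. Badea, *Convergence rate of a Schwarz multilevel method for the constrained minimization of nonquadratic functionals*, SIAM J. Numer. Anal., **44**, 2006, pp. 449–477.

[3] L. Badea and R. Krause, *One- and two-level Schwarz methods for variational inequalities of the second kind and their application to frictional contact*, Numer. Math., **120**, 2012, pp. 573–599.

[4] C. Gräser and O. Sander, *Truncated nonsmooth Newton multigrid methods for block-separable minimization problems*, IMA J. Numer. Anal., **39**, 2019, pp. 454–481.

[5] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, **49**, 1952, pp. 263–265.

[6] R. Kornhuber and R. Krause, *Robust multigrid methods for vector-valued Allen–Cahn equations with logarithmic free energy*, Comput. Vis. Sci., **9**, 2006, pp. 103–116.

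[7] R. Krause, *A nonsmooth multiscale method for solving frictional two-body contact problems in 2D and 3D with multigrid efficiency*, SIAM J. Sci. Comput., **31**, 2009, pp. 1399–1423.

[8] J. Park, *Additive Schwarz methods for convex optimization as gradient methods*, SIAM J. Numer. Anal., **58**, 2020, pp. 1495–1530.

[9] J. Park, *A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization*, arXiv:2612.49630.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[12] X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math., **93**, 2003, pp. 755–786.

[13] A. Toselli and O. Widlund, *Domain Decomposition Methods – Algorithms and Theory*, Springer, 2005.
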